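# THE EXPONENT 2 IN THE WEIGHTS OF THE NONCONVEX BUNDLE TRUST METHOD: CIRCLING ITERATES FOR EVERY LARGER EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonconvex $f$, the bundle trust method of Schramm and Zowe weights a subgradient taken at $y$ by $\max\{\alpha,c_0\|x-y\|^2\}$, where $\alpha$ is its linearization error at the iterate $x$. We replace the exponent 2 by $\gamma$ and ask when bounded runs converge. For every $\gamma>2$ we construct a maximum of two semialgebraic $C^2$ functions on $\mathbb R^3$ for which the method, without resets, makes only Serious Steps and has a closed curve of cluster points. For $\gamma\le2$ no such function exists. More precisely, bounded runs on a lower-$C^2$ function with Łojasiewicz exponent $\theta\in[\frac12,1)$ converge if $\gamma\theta<2$. For $2<\gamma<2+\sqrt2$ our examples cover every $\theta$ with $\gamma\theta>2$.

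**Key words.** nondifferentiable optimization, bundle methods, Łojasiewicz inequality, asymptotic lines

**AMS subject classifications.** 90C30, 65K05

## 1. Introduction and outline of the ideas.

We consider the problem

$$\text{minimize } f(x),\qquad f:\mathbb R^n\to\mathbb R\ \text{ locally Lipschitzian},\tag{1.1}$$

and the bundle trust (BT) algorithm of Schramm and Zowe [11]. For convex $f$ with a minimizer, its iterates converge [11, Thm. 2.10]. For nonconvex $f$, Theorem 3.1 of [11] provides only a stationary cluster point. We study how this gap depends on the weights that BT uses to cope with nonconvexity.

### 1.1. The method.

At the iterate $x_k$ the bundle holds subgradients $g_i\in\partial f(y_i)$, $i\in J_k$. With fixed $c_0,\gamma>0$ put

$$\alpha_{k,i}:=f(x_k)-f(y_i)-g_i^T(x_k-y_i),\qquad \beta_{k,i}:=\max\{\alpha_{k,i},\,c_0\|x_k-y_i\|^\gamma\}.\tag{1.2}$$

The choice in [11] is $\gamma=2$; see also Mifflin [8]. For some $t_k\in(0,T]$ one computes

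$$(v_k,d_k):=\arg\min\Big\{v+\tfrac1{2t_k}\|d\|^2\ \Big|\ g_i^Td-\beta_{k,i}\le v\ \text{ for } i\in J_k\Big\}.\tag{1.3}$$

We call the constraints *cuts*. Their multipliers $\lambda_i$ minimize $\frac12\|\sum\lambda_ig_i\|^2+t_k^{-1}\sum\lambda_i\beta_{k,i}$ over the unit simplex. With $z_k:=\sum\lambda_ig_i$ and $\sigma_k:=\sum\lambda_i\beta_{k,i}$ one has [11, §2.1]

$$d_k=-t_kz_k,\qquad v_k=-t_k\|z_k\|^2-\sigma_k.\tag{1.4}$$

Fix $m_1\in(0,1)$. Iteration (3.3) of [11] first tries $t_k=t_{k-1}$. If $f(x_k+d_k)-f(x_k)<m_1v_k$, it makes the **Serious Step** $x_{k+1}:=y_{k+1}:=x_k+d_k$. Otherwise it reduces $t_k$, makes a Null Step, or performs a linesearch. Every outcome satisfies

$$x_{k+1}=x_k+s_kd_k,\qquad f(x_{k+1})\le f(x_k)+m_1s_kv_k,\qquad s_k\ge0.\tag{1.5}$$

As in [11, §3.2], we use stopping tolerance zero and no resets. A run is *bounded* if the $x_k$ and $y_k$ are bounded.

### 1.2. Earlier work.

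Call $f$ *lower-$C^2$* if on each ball $f+\frac\mu2\|\cdot\|^2$ is convex for some $\mu>0$. A maximum of finitely many $C^2$ functions has this property. For a bounded run put $f^*:=\lim f(x_k)$. The usual tool for proving convergence is the Łojasiewicz inequality

$$\operatorname{dist}(0,\partial f(x))\ge c\,\max\{f(x)-f^*,0\}^\theta\quad\text{near the set of cluster points}.\tag{1.6}$$

For semialgebraic lower-$C^2$ functions it holds with some $c>0$ and $\theta\in[\frac12,1)$; see Bolte, Daniilidis, and Lewis [3].

Absil, Mahony, and Andrews [1] use such an inequality for smooth descent methods. They also discuss spiralling on a $C^\infty$ function for which it fails. Noll [9] works with a stronger inequality for nonsmooth descent methods and shows that the ordinary one is not sufficient in his general setting. Bundle schemes for weakly convex functions, with quadratic control of the model error, are analyzed by Atenas et al. [2] under an error bound and by Xu, Li, and Pong [12] under the Kurdyka–Łojasiewicz property. For the subgradient method, see Lai and Song [6] for convergence and Ríos-Zertuche [10] for counterexamples outside the semialgebraic class.

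In proofs of subsequential convergence the exponent in (1.2) is immaterial. For instance, Lukšan and Vlček [7] and Haarala, Miettinen, and Mäkelä [5] admit any exponent $\ge1$ in related weights, with $|\alpha_{k,i}|$ in place of $\alpha_{k,i}$. We know of no earlier example in which this exponent decides whether the iterates converge.

### 1.3. Results and conceptual idea.

For bounded runs on lower-$C^2$ functions we obtain the following.

(i) If (1.6) holds with $\theta\in[\frac12,1)$ and $\gamma\theta<2$, the iterates converge (Theorem 2.1).

(ii) For every $\gamma>2$ there is a semialgebraic example in $\mathbb R^3$ whose iterates circle forever (Theorem 3.9).

(iii) For $2<\gamma<2+\sqrt2$ such an example exists for every $\theta\in(2/\gamma,1)$ (Theorem 3.9).

Statement (i) adapts standard arguments. Our contribution is (ii) and (iii).

Here is the idea. The function has a kink along a twisted surface. This surface slopes down to a closed curve $\Gamma$ of minimizers, and steepest descent would head directly for $\Gamma$. Because of the twist, an old subgradient from one side of the kink and a new one from the other side can cancel this slope. If $\gamma\theta>2$, the old subgradient is cheap enough for (1.3) to use it. The iterates can then move only along an *asymptotic line* of the surface, that is, a curve of zero normal curvature. We choose a surface whose asymptotic lines spiral towards $\Gamma$. The main work is to show that BT crosses the kink at just the right intervals to renew the old subgradient.

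Section 2 proves (i), §3 gives the construction, and §4 lists the cases left open. Throughout, $\|\cdot\|$ is the Euclidean norm, $a^+:=\max\{a,0\}$, and $\langle a\rangle:=1+|a|$. A cut is *active* if its multiplier is positive.

## 2. BT-algorithm: The convergent case.

**THEOREM 2.1.** *Let $f$ be lower-$C^2$. Suppose a bounded run satisfies (1.6) with $\theta\in[\frac12,1)$ and $\gamma\theta<2$. Then $\sum\|x_{k+1}-x_k\|<\infty$.*

*Proof.* We use only that $\beta_{k,i}$ is at least the maximum in (1.2). Since the run is bounded, we may therefore assume $\gamma\ge2$. Put $\pi_k:=(\|z_k\|^2+\sigma_k)^{1/2}$. We claim that, for large $k$ and some $c'>0$,

$$\pi_k\ge c'(f(x_k)-f^*)^{\gamma\theta/2}.\tag{2.1}$$

It suffices to consider small $\pi_k$. Take a closed ball that contains the unit neighbourhood of the run, and a modulus $\mu$ for it. For $x$ in the ball,

$$f(x)\ge f(y_i)+g_i^T(x-y_i)-\tfrac\mu2\|x-y_i\|^2 .$$

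Summing with the weights $\lambda_i$ and using Jensen's inequality, we get

$$f(x)\ge f(x_k)+z_k^T(x-x_k)-\mu\|x-x_k\|^2-\sigma_k-\mu(\sigma_k/c_0)^{2/\gamma}.\tag{2.2}$$

Let $\hat x$ minimize $f+2\mu\|\cdot-x_k\|^2$ on the ball. Then (2.2) gives

$$\|\hat x-x_k\|=O(\pi_k^{2/\gamma}),\qquad f(x_k)-f(\hat x)=O(\pi_k^{4/\gamma}).$$

So $\hat x$ is an interior point at which (1.6) applies, and $4\mu(x_k-\hat x)\in\partial f(\hat x)$. Hence $f(\hat x)-f^*\le O(\pi_k^{2/(\gamma\theta)})$. Since $\theta\ge\frac12$, this proves (2.1).

By (1.4) and (1.5),

$$f(x_k)-f(x_{k+1})\ge m_1\min\{1,1/T\}\,\pi_k\|x_{k+1}-x_k\|.$$

If $f(x_k)=f^*$, the iterates no longer move. Otherwise (2.1) and concavity bound $\|x_{k+1}-x_k\|$ by a fixed multiple of

$$(f(x_k)-f^*)^{1-\gamma\theta/2}-(f(x_{k+1})-f^*)^{1-\gamma\theta/2},$$

and these differences are summable. □

## 3. BT-algorithm: The circling case.

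We fix $\gamma>2$, $c_0>0$, $t>0$, and $m_1\in(0,1)$. All steps will be Serious Steps, so that $t_k=t$ throughout.

### 3.1. The function.

We need a surface with an attracting closed asymptotic line. Such lines are studied by Garcia and Sotomayor [4]. We give a direct semialgebraic construction.

**LEMMA 3.1.** *There are a simple closed curve $\Gamma\subset\mathbb R^3$ and, on a tube around it, analytic semialgebraic functions $\rho,H$ and a smooth orthonormal frame $(e,b,n)$ such that:*

(i) *$\Gamma=\{\rho=H=0\}$ and $n=\nabla H/\|\nabla H\|$. On $\Gamma$ one has $\nabla\rho=b$ and $\nabla H=n$.*

(ii) *$e^T\nabla^2H\,e=0$ and $\tau:=e^T\nabla^2H\,b>0$.*

(iii) *$e^T\nabla\rho=-\rho+O(\rho^2+|H|)$.*

*Proof.* For a large integer $j$ let $\Gamma$ be the curve

$$\phi\mapsto\big((j+\cos\phi)\cos(\phi/j),\ (j+\cos\phi)\sin(\phi/j),\ \sin\phi\big).$$

It is simple, closed, and semialgebraic. Up to a rotation and errors $O(1/j)$, its first three derivatives are those of the helix $(\cos\phi,\phi,\sin\phi)$. So its curvature $k_0$ and torsion $\tau_0$ never vanish.

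Let $c(s)$ be an arclength parametrization with Frenet frame $(\mathbf T,\mathbf N,\mathbf B)$. Write nearby points as $c+\rho\mathbf N+\tilde\rho\mathbf B$ and put

$$a:=(\tau_0'-2\tau_0)/k_0,\qquad H:=\pm(\tilde\rho-\tfrac12a\rho^2).$$

As functions of the point, $\rho$ and $H$ are analytic and semialgebraic. On $\Gamma$ we have $\nabla H=\pm\mathbf B$, hence $\nabla^2H\,\mathbf T=\mp\tau_0\mathbf N$. Choose the sign that makes this a positive multiple of $\mathbf N$. The implicit function theorem extends $\mathbf T$ to a unit field $e\perp n$ with $e^T\nabla^2He=0$. Completing the frame with $b=\mathbf N$ on $\Gamma$ gives (i) and (ii).

The surface $H=0$ is parametrized by $X=c+\rho\mathbf N+\frac12a\rho^2\mathbf B$, and

$$X_s\times X_\rho=(1-k_0\rho)\mathbf B-a\rho\mathbf N-\tau_0\rho\mathbf T+O(\rho^2).$$

The inner product of this vector with $X_{ss}$ is $(\tau_0'-ak_0)\rho+O(\rho^2)=2\tau_0\rho+O(\rho^2)$. With $X_{s\rho}$ it is $\tau_0+O(\rho)$. Hence the asymptotic direction $e$ is proportional to $X_s+(-\rho+O(\rho^2))X_\rho$. This gives (iii) for $H=0$, and smoothness gives the rest. □

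Choose rational numbers $p>2$ and $m\in\{0\}\cup(2,\infty)$ such that

$$q:=p-1-m,\quad \ell:=q\gamma-2p+1\qquad\text{satisfy}\qquad 1<\ell<q,\quad \ell(\gamma-1)<q+1.\tag{3.1}$$

We use two choices.

(A) If $\gamma<2+\sqrt2$, take $m=0$ and $q$ slightly above $2/(\gamma-2)$, which exceeds $\max\{1,\gamma-2\}$. Then $\ell$ is slightly above $1$, and $1-1/p$ is slightly above $2/\gamma$.

(B) For any $\gamma>2$, take a large integer $q$ and then $p$ with $1<\ell<2$. Here $m=q(\gamma-2)/2-(1+\ell)/2>2$.

With a small constant $\kappa>0$ define on the tube

$$P:=\frac{|\rho|^p}p-\kappa|\rho|^mH,\qquad Q:=\frac{|\rho|^p}p+(1-\kappa)|\rho|^mH,\qquad f_0:=\max\{P,Q\},\tag{3.2}$$

where $|\rho|^0:=1$. Both pieces are semialgebraic and $C^2$. Further, $f_0\ge0$ and $f_0=0$ on $\Gamma$. The subroutine returns $\nabla P$ if $H<0$ and $\nabla Q$ if $H\ge0$. Accordingly we speak of *$P$-cuts* and *$Q$-cuts*.

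Near $\Gamma$,

$$f_0\ \text{ satisfies (1.6) with } f^*=0 \text{ and } \theta=1-1/p.\tag{3.3}$$

To see this, use $(s,\rho,H)$ as coordinates. If $m=0$ and $H\ne0$, the gradient is bounded away from zero. In all other cases the $\rho$-component $g_\rho$ of a subgradient satisfies $\rho g_\rho\ge f_0$, while $|\rho|\le(pf_0)^{1/p}$.

### 3.2. Scaled coordinates.

The run will consist of *cycles*. Each begins at a point $x^\circ$, its *mark*, with $0<\rho(x^\circ)\le\rho_0$. From now on $\rho,\tau,e,b,n$ without an argument are evaluated at the current mark. Fix $\ell'\in(\ell,q)$ with $\ell'(\gamma-1)<q+1$ and put

$$h:=t\rho^p,\quad W:=\rho^m,\quad A:=\frac{\rho^q}{\kappa(1-\kappa)\tau},\quad U:=c_0A^\gamma,\quad \eta:=\frac U{\tau WAh},\quad \varepsilon:=\frac hA,\quad R:=\rho^{\ell'}.$$

A step will advance by about $h$. A cycle will have length about $A$ and width of order $\eta A$.

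We choose $\kappa$ small first, and then $\rho_0$ small in terms of $\kappa$. The notation keeps the two limits apart.

- The letter $\zeta$ denotes any quantity that tends to $0$ uniformly as $\rho\to0$, for fixed $\kappa$. The symbols $\lesssim,\asymp,\ll$ refer to the same limit, and their constants may depend on $\kappa$.
- The constants in $C$ and $O(\cdot)$ depend only on $\gamma$. A term $o(1)$ tends to $0$ with $\kappa$, provided $\rho_0$ is small enough.

Since $\eta\asymp\rho^\ell$, conditions (3.1) give

$$A\ll R\ll\eta\ll\rho,\qquad h\lesssim\rho A\ll R^{\gamma-1},\qquad U\ll h^2.\tag{3.4}$$

A point receives scaled coordinates $(u,w,\xi)$ through

$$x=x^\circ+Au\,e+\eta Aw\,b+x_n\,n,\qquad \xi:=H(x)/(\tau\eta A^2).$$

All marks will have $|\xi|\le1$.

**LEMMA 3.2.** *Suppose $|u|\le2R/A$, $|w|\le C\langle u\rangle$, and $|x_n|\lesssim\eta A^2\langle u\rangle^2$. Put $g^\circ:=\rho^{p-1}\nabla\rho(x^\circ)$. For $(F,c)=(P,-\kappa)$ and $(F,c)=(Q,1-\kappa)$,*

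$$\nabla F(x)=g^\circ+cW\Big[\tau\eta A\big(w+\zeta\langle u\rangle\big)e+\tau A\big(u+\zeta\langle u\rangle\big)b+\big(\|\nabla H(x^\circ)\|+r\big)n\Big],\tag{3.5}$$

*where $|r|\lesssim A\langle u\rangle$. The gradient $\nabla H(x)$ has the form of the bracket. Moreover,*

$$e^Tg^\circ=-(1+\zeta)\rho^p,\qquad b^Tg^\circ=(1+\zeta)\rho^{p-1},\qquad\|g^\circ\|\lesssim WA.$$

*Proof.* Expand $\nabla H$ at $x^\circ$ and use Lemma 3.1(ii). The remainder is $\lesssim A^2\langle u\rangle^2\ll\eta A\langle u\rangle$. This gives the bracket.

By Lemma 3.1(iii) and (3.4), $|\rho(x)-\rho|\lesssim\rho A\langle u\rangle$. So all powers of $\rho$ change by a relative amount $\lesssim A\langle u\rangle$. In particular, $\rho(x)^{p-1}\nabla\rho(x)$ differs from $g^\circ$ by $\lesssim WA^2\langle u\rangle$, which the error terms absorb.

The remaining term of $\nabla F$ is $cm\rho(x)^{m-1}H(x)\nabla\rho(x)$. Here $|H(x)|\lesssim\eta A^2\langle u\rangle^2$ by Taylor's formula, and $|e^T\nabla\rho(x)|\lesssim\rho$. So this term is absorbed as well. The statements on $g^\circ$ follow from Lemma 3.1. □

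For points at distance $\lesssim R$ from $x^\circ$, Taylor's formula also shows that the hypothesis on $x_n$ follows from the other two and $|\xi|\le C$.

We now drop the index $k$. Let $(u,w,\xi)$ be the current iterate. A cut taken at a point with coordinates $u_i,w_i$ has *age* $a_i:=u-u_i$ and scaled weight $B_i:=\beta_i/U$. For bounded coordinates, integration of (3.5) along a segment gives

$$\frac{\varepsilon\alpha_i}U=\begin{cases}\xi^+-\kappa a_i(w-w_i)+\zeta&\text{for a $P$-cut},\\ \xi^+-\xi+(1-\kappa)a_i(w-w_i)+\zeta&\text{for a $Q$-cut}.\end{cases}\tag{3.6}$$

For cuts in the region of Lemma 3.2, definition (1.2) gives

$$B_i\ge|a_i|^\gamma-\zeta\langle u_i\rangle^\gamma,\qquad\text{with equality if }\alpha_i\le0.\tag{3.7}$$

### 3.3. The start and the cycles.

Put

$$\chi:=1/(\gamma+1),\qquad \delta:=\kappa^{1/\gamma},\qquad M:=4^\gamma.$$

Note that $\chi<\frac13$ and $\kappa^{1/2}/\delta=o(1)$.

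To obtain a suitable initial bundle, we prescribe the first $K-1$ answers of the subroutine. In §3.5 a local change of $f_0$ will make these answers true.

As first mark take a point with $\rho=\rho_0$ and $H=0$. In its coordinates consider

$$y_O:=(-1,\chi,0),\qquad y_N:=(0,0,0),\qquad y_P:=(\tfrac12,-\tfrac12,-\tfrac14+\chi2^{-\gamma-1}),$$

and put $g_O:=\nabla Q(y_O)$, $g_N:=\nabla Q(y_N)$, $g_P:=\nabla P(y_P)$. By (3.5), all three vectors have $e$-component $-(1+\zeta)\rho^p$. Also, a convex combination $\bar z$ with weights $\frac\kappa2+\zeta$, $\frac\kappa2+\zeta$, $1-\kappa+\zeta$ has vanishing $b$- and $n$-components.

Let $K:=\lceil3/(2\varepsilon)\rceil$. We return $\bar z$ at $x_1$, $g_O$ at $x_2$, $g_N$ at $x_{K-\lceil1/(2\varepsilon)\rceil}$, and $g_P$ at the other $x_i$ with $i<K$. As function values we return $(K-i)D_0$ with a large constant $D_0$. Then the first $K-1$ steps are Serious Steps, and each prescribed cut has $\alpha<0$ at all later iterates in the tube.

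While $k<K$ and $\|x_k-x_1\|\le2A$, the dual form of (1.3) gives

$$\|z_k\|^2\le\|\bar z\|^2+2\beta_{k,1}/t=(1+\zeta)\rho^{2p}.$$

Since $e^Tz_k=-(1+\zeta)\rho^p$, it follows that $\|d_k-he\|=\zeta h$. By induction this holds for all $k<K$. These steps do not depend on $x_1$, so we can choose $x_1$ such that $x_K=y_P$. From $x_K$ on, the subroutine evaluates $f_0$.

We give the prescribed cuts with gradients $g_O,g_N,g_P$ the coordinates of $y_O,y_N,y_P$. Thus (3.5) applies to them. The two $Q$-cuts were taken within $\zeta A$ of these points, so they always satisfy (3.7) with equality, and (3.6) is not needed for them. The $P$-cuts were taken behind $y_P$, so they satisfy the inequality in (3.7). Cut 1 is treated separately in Lemma 3.7.

The cut $g_O$ counts as the mark of a fictitious preceding cycle. The other prescribed cuts belong to the first cycle. A cycle *ends* at the first iterate with $u>1-\kappa$ and $\xi\ge0$. This iterate is the next mark, and its cut belongs to the next cycle.

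Fix $c_1\in(0,\frac1{50}]$ with

$$2(2c_1)^\gamma<c_1\,20^{1-\gamma}.\tag{3.8}$$

A constant $C_1=C_1(\gamma)$ will be specified in Lemma 3.6. We call a completed cycle *regular* if, in its own coordinates, the following hold.

**R1.** Along the cycle $u$ increases, $-M\le w\le0$, and $|\xi|\le2M$. At its end
$$1+\delta/10\le u\le1+C_1\delta,\qquad -0.34\le w\le-\chi/2,\qquad 0\le\xi\le\kappa^2 .$$

**R2.** Its $Q$-cuts have $u_i\le\kappa^{2/3}$ and $w_i\ge-M\kappa^{2/3}$.

**R3.** It has a $P$-cut, denoted by $*$, with $1+c_1\delta\le u_*\le1+2c_1\delta$ and $w_*\le-\frac12$. All its $P$-cuts $j$ satisfy $w_*\le w_j+2(2c_1)^\gamma$.

A cycle and its cuts are *recent* if the lengths $A$ of the cycles from its mark to the current mark add up to at most $R$. This includes the current cycle. All prescribed cuts count as recent exactly as long as the first cycle does.

**LEMMA 3.3.** *Suppose all completed cycles are regular.*

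(i) *From one mark to the next, $\rho$ is multiplied by $1-(1+o(1))A$, and the nearest point of $\Gamma$ advances by the arclength $(1+o(1))A$.*

(ii) *Cuts of earlier recent cycles lie in the region of Lemma 3.2 and have $u_i\le\zeta$. The preceding mark has $(u,w)=(-L,S)$ with $L=1+o(1)$ and $\chi/3\le S\le0.35$. Each recent $Q$-cut from before that mark has $u_i=-X$ with $X\ge2-o(1)$ and $w_i\le0.35X$.*

(iii) *Cuts that are not recent were taken at distance $\gtrsim R$ from the current mark.*

*Proof.* Part (i) follows from R1, Lemma 3.1(iii), and $A\ll\eta\ll\rho$.

Over the recent cycles the scales change by factors $1+\zeta$, and the frame turns through an angle $\lesssim R\ll\eta$. Hence coordinate differences within one such cycle change only by $\zeta$ when expressed in the current coordinates. Adding up R1 and using R2 gives (ii).

For (iii), consider the advance along $\Gamma$ since the cut was taken. If it is at most half the length of $\Gamma$, the nearest points on $\Gamma$ are $\gtrsim R$ apart. Otherwise $\rho$ has dropped by a fixed factor, by (i), and the distance is $\gtrsim\rho\gg R$. □

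### 3.4. One iteration $x\to x'$.

We argue by induction. Assume that all completed cycles are regular. Let $\mathcal N$ and $\mathcal O$ be the sets of $Q$-cuts of the current and the preceding cycle. Assume that the following have held at every iterate of the current cycle, up to and including $x=(u,w,\xi)$.

**S1.** $u\le1+C_1\delta$ and $w\le0$. Each step so far had $\Delta u=(1+\zeta)\varepsilon$ and $\Delta w\ge-3^\gamma\varepsilon$. If it began at $u\le1-\kappa$, it had $\Delta w\le-0.6\,\varepsilon$.

**S2.** $|\xi-uw-\chi u^{\gamma+1}|\le\kappa^{1/2}$.

**S3.** $\xi\le\kappa^{3/2}$, and $\xi<0$ if $u>\kappa^{2/3}$.

**S4.** Some cut in $\mathcal N$ has $B_i\le u^\gamma+\kappa^{2/3}$.

These hold at $x_K$, where we enter the first cycle, and at the mark following a regular cycle. They imply $w\ge-Mu$, and $w\le-(0.6-\zeta)u$ for $u\le1-\kappa$. In particular, the cuts in $\mathcal N$ have $u_i,w_i=O(\kappa^{2/3})$.

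We record two consequences of (3.6). For the preceding mark, S2 gives

$$\varepsilon\alpha/U=-\chi u^{\gamma+1}+Lw-(u+L)S+o(1)<0.$$

If $u\le\sqrt\delta$, we are past the first cycle, and the cut $*$ of the preceding cycle has $a_*\ge\delta/20$ and $w-w_*\ge0.1$. By S3 it then has $\alpha_*<0$. Thus

$$B=(u+L)^\gamma+\zeta\ \text{ for the preceding mark},\qquad B_*=a_*^\gamma+\zeta\ \text{ if } u\le\sqrt\delta.\tag{3.9}$$

So there is always a *reference $P$-cut* of age $O(\delta)$ and weight $O(\kappa)$: the cut at $x$ if $\xi<0$, and the cut $*$ if $\xi\ge0$.

We first solve a *reduced program*, namely (1.3) with only $\mathcal N$, $\mathcal O$, and the recent $P$-cuts. Let $(v,d)$ be its solution, write $d=d_ee+d_bb+d_nn$, and put

$$\omega:=\frac{d_b}{\eta h},\qquad \nu:=\frac{\|\nabla H(x^\circ)\|\,d_n}{\tau\eta Ah}+w+u\omega .$$

These will be the rates of change of $w$ and $\xi$ with respect to $u$. The constraint of cut $i$ reads $V_i\le V$, where

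$$V_i:=\frac{(g_i-g^\circ)^Td-\beta_i}U+\kappa\nu,\qquad V:=\frac{v-(g^\circ)^Td}U+\kappa\nu .$$

**LEMMA 3.4.** *Cuts of both kinds are active. Their mean ages $\bar a_P,\bar a_Q$, weighted by the multipliers, satisfy*

$$\bar a_P\le3,\qquad \bar a_Q-\bar a_P=1+\eta\rho\,\omega+\zeta.\tag{3.10}$$

*Further, $d_e=(1+\zeta)h$. For recent cuts, up to an error $\zeta\langle u_i\rangle\langle\omega\rangle$,*

$$V_i=\begin{cases}\kappa(w-w_i+a_i\omega)-B_i&\text{for a $P$-cut},\\ \nu-(1-\kappa)(w-w_i+a_i\omega)-B_i&\text{for a $Q$-cut}.\end{cases}\tag{3.11}$$

*Proof.* Since $v\le0$, the reference $P$-cut and the cut from S4 satisfy $g_i^Td\le CU$. Their $n$-components have opposite signs, so (3.5) yields

$$|d_n|\lesssim A\|d\|+\eta Ah.\tag{3.12}$$

Now take components in $d=-t\sum\lambda_ig_i$. Since $\|d\|\lesssim W$, we have $|d_n|\ll W$. The $n$-component therefore shows that the $Q$-cuts have total multiplier $\kappa+\zeta$. With $\kappa(1-\kappa)\tau WA=\rho^{p-1}$, the other two components give

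$$\eta\rho\,\omega=\bar a_Q-\bar a_P-1+\zeta\langle\bar a_P\rangle,\qquad d_e=h\big(1+\zeta\langle\bar a_P\rangle\big).$$

Suppose $\bar a_P>3$. Since $\bar a_Q\le2+o(1)$, we get $d_b\le-h\bar a_P/(2\rho)$, and $d_b$ is the dominant component of $d$. Take an active $P$-cut $j$ with $a_j\ge3$, and let $i$ be the reference $P$-cut. By (3.5),

$$(g_j-g_i)^Td=-(1+\zeta)\kappa\tau WA(a_j-a_i)|d_b| .$$

This is negative, with modulus $\gg U$. But the activity of $j$ requires $(g_j-g_i)^Td\ge-\beta_i\ge-CU$. Hence $\bar a_P\le3$, and (3.10) and the formula for $d_e$ follow.

Finally, insert (3.5) in the definition of $V_i$. By (3.12) and $A\ll\eta$, the term $r\,d_n$ falls under the stated error. □

The next two lemmas determine $\omega$ by comparing cuts of the same kind in (3.11). Put $D(X):=((u+X)^\gamma-u^\gamma)/X$. Then $D(1)\ge1$.

**LEMMA 3.5.**

(i) *If a cut in $\mathcal O$ is active, then $\omega\le-0.6$.*

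(ii) *A cut in $\mathcal N$ is active.*

(iii) *$\omega\ge-D(1)-o(1)\ge-3^\gamma$.*

(iv) *If $u\le1-\kappa$, then $\omega\le-0.6$.*

*Proof.* *Ad* (i): Compare the active cut with the cut from S4. By R2 and (3.7),

$$S-(1+o(1))\omega\ge(u+1)^\gamma-u^\gamma-o(1)\ge1-o(1).$$

Now use $S\le0.35$.

*Ad* (ii) (by contradiction): If no cut in $\mathcal N$ is active, then $\omega<0$ by (i), and $\bar a_Q\ge u+L-\kappa^{2/3}-\zeta$. By (3.10), some active $P$-cut $j$ has

$$a_j\ge u+L-1-2\kappa^{2/3}.$$

We exhibit a younger $P$-cut $i$ with $V_j<V_i$, which is impossible. In this comparison the negative term $\kappa(a_j-a_i)\omega$ absorbs the errors proportional to $|\omega|$.

If $u>\sqrt\delta$, let $i$ be the cut at $x$. Then $a_j\ge\sqrt\delta/2$, and $V_j-V_i\le C\kappa\langle a_j\rangle-a_j^\gamma/2<0$.

If $u\le\sqrt\delta$, let $i=*$. If $j$ is older than the preceding cycle, the same estimate applies, since $B_*=o(1)$. Otherwise R3 gives $a_j-a_*\ge(c_1-o(1))\delta$. Using R3 once more, together with (3.9) and (3.8), we obtain

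$$V_j-V_*\le\kappa(w_*-w_j)-(a_j-a_*)a_*^{\gamma-1}+\zeta\le\kappa\big[2(2c_1)^\gamma-c_120^{1-\gamma}+o(1)\big]<0 .$$

*Ad* (iii): Compare an active cut in $\mathcal N$ with the preceding mark. By (3.7) and (3.9),

$$S-(1+o(1))\omega\le(u+1)^\gamma-u^\gamma+o(1).$$

*Ad* (iv): If no cut in $\mathcal O$ were active, then $\bar a_Q\le1-\kappa$. By (3.10) this gives $\eta\rho\,\omega\le-\kappa+\zeta$, contrary to (iii). So (i) applies. □

Thus $w$ decreases until $u$ is almost $1$. After that, the iterates turn back towards the kink. Let $w^\flat$ be the value of $w$ at the first iterate with $u>1-\kappa$. By S1, $w^\flat\le-0.6+o(1)$, and $w\ge w^\flat-O(\delta)$ throughout the cycle so far.

**LEMMA 3.6.** *Let $u>1-\kappa$.*

(i) *There is $C_2=C_2(\gamma)$ such that $u\ge1+C_2\delta$ implies $\omega\ge1/\delta$. We put $C_1:=C_2+M+2$.*

(ii) *Let $c\in\{c_1,\frac1{10},C_1\}$ and $u\le1+c\delta$. Then*

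$$\omega\le C+\frac{(2c)^\gamma}{c\delta}\qquad\text{or}\qquad w+\varepsilon\omega\le w^\flat+O(\delta).\tag{3.13}$$

*Consequently $w+\varepsilon\omega\le w^\flat+(2c)^\gamma+o(1)$.*

*Proof.* *Ad* (i): Suppose $\omega<1/\delta$. Since $\bar a_Q\ge u-\kappa^{2/3}$, relation (3.10) gives an active $P$-cut $j$ with $a_j\ge C_2\delta/2$. Comparison with the cut at $x$ yields

$$\tfrac12a_j^\gamma\le\kappa a_j/\delta+C\kappa\langle a_j\rangle ,$$

with $C$ independent of $C_1$. As $\kappa=\delta^\gamma$, this fails for large $C_2$.

*Ad* (ii): We may assume $\omega>0$. Then no cut in $\mathcal O$ is active, so $\bar a_Q\le u$. By (3.10), some active $P$-cut $j$ has $u_j\ge1-\zeta$.

Let $i$ be the cut at the first iterate of the cycle with $u_i\ge1-c\delta$. Then $u_j-u_i\ge c\delta-\zeta$, and S1 gives $w_i-w_j\le C(u_j-u_i)$. Hence $V_i\le V_j$ implies

$$\omega\le C+(1+\zeta)\frac{B_i}{\kappa c\delta}.$$

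If $\alpha_i\le0$, then $B_i\le(2c)^\gamma\kappa+\zeta$, and the first alternative holds.

If $\alpha_i>0$, then (3.6) gives $w\le w_i+\zeta\le w^\flat+O(\delta)$. It also gives $\varepsilon B_i\le\kappa a_i(w_i-w)+\zeta=O(\kappa\delta^2)$. So $\varepsilon\omega=O(\delta)$, and the second alternative holds.

For the last claim, add up the first bound over the steps taken since $u$ passed $1-\kappa$ or since the second alternative last occurred, whichever is later. These steps cover a $u$-interval of length at most $(1+o(1))c\delta$. □

In particular, $\varepsilon|\omega|\le1$ in all cases. By (3.12) and (3.4), $\|d\|\lesssim\rho A$.

**LEMMA 3.7.** *The pair $(v,d)$ solves the full program (1.3).*

*Proof.* We check the omitted constraints.

Let $j$ be an omitted recent $Q$-cut, with $u_j=-X$, and let $i$ be the cut from S4. By Lemma 3.3(ii) and (3.11),

$$V_j-V_i\le X\big[0.35-\omega-D(X)+o(1)\langle\omega\rangle\big]+\zeta X^\gamma .$$

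From $D(X)=\gamma\int_0^1(u+Xs)^{\gamma-1}ds$ and the superadditivity of $a\mapsto a^{\gamma-1}$ we get $D(X)-D(1)\ge(X-1)^{\gamma-1}$. Since $X\ge2-o(1)$, Lemma 3.5(iii) shows $V_j<V_i\le V$.

Next let cut 1 be recent. Its gradient is a convex combination of $g_O,g_P,g_N$. The first cuts with these gradients have $\alpha<0$ and were taken closer to $x$ than $x_1$. So their weights are at most $\beta_1$, and their constraints imply that of cut 1.

Finally, let $j$ be a cut that is not recent, so that $\|x-y_j\|\gtrsim R$. The distance of $g_j$ from the segment $[\nabla P(x),\nabla Q(x)]$ is $\lesssim\|x-y_j\|$. The reference $P$-cut and the cut from S4 have gradients within $\lesssim A$ of the ends of this segment, and weights $\lesssim U$. Hence, by (3.4),

$$(g_j^Td-v)^+\lesssim\|x-y_j\|\,\rho A+U\ll c_0\|x-y_j\|^\gamma\le\beta_j .\qquad\square$$

**PROPOSITION 3.8.** *The step to $x':=x+d$ is a Serious Step. Either S1–S4 hold at $x'$, or the cycle ends at $x'$ and is regular.*

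*Proof.* We have $u'-u=(1+\zeta)\varepsilon$ and $w'-w=\varepsilon\omega$. So Lemma 3.5 gives the step bounds in S1.

(a) *Condition S2.* Averaging (3.11) over the active $P$-cuts bounds $V$ from above. The reference $P$-cut bounds it from below. We obtain

$$|V|\le C\kappa\langle\omega\rangle .\tag{3.14}$$

An active cut in $\mathcal N$ now bounds $\nu$ from below, and the cut from S4 bounds it from above:

$$\nu=w+u\omega+u^\gamma+O(\kappa^{2/3})\langle\omega\rangle.\tag{3.15}$$

In particular $|d_n|\lesssim\eta A^2$, so Lemma 3.2 applies along $[x,x']$. Up to errors $\zeta\langle\omega\rangle$ it gives

$$\frac{\xi'-\xi}\varepsilon=\nu,\qquad\frac{P(x')-P(x)-v}U=-V,\qquad\frac{Q(x')-Q(x)-v}U=\nu-V.\tag{3.16}$$

Thus each step changes $\xi-uw-\chi u^{\gamma+1}$ by $O(\kappa^{2/3})\varepsilon\langle\omega\rangle$. The sum of $\varepsilon\langle\omega\rangle$ over the cycle is $O(1)$, because $w$ is bounded and $\omega\ge-3^\gamma$. The initial value is at most $2\kappa^2$ in modulus. This proves S2 at $x'$.

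(b) *The case $u\le1-\kappa$.* Here $|\omega|\le3^\gamma$, and so $|\xi'-\xi|\le C\varepsilon$. If $\xi\ge0$, the cut at $x$ and (3.14) give $\nu\le C\kappa$.

If $u\ge\kappa^{3/4}$ and $\xi\ge-\kappa^2$, then the current mark has $\alpha<0$, by (3.6) and $w\le-(0.6-\zeta)u$. Its constraint gives

$$\nu\le C\kappa+(1-\kappa)(w+u\omega)+u^\gamma\le-u/6 .$$

These estimates apply to all steps of the cycle so far. Hence $\xi$ stays below $C\kappa^{7/4}$, is negative by the time $u=\kappa^{3/4}+C\kappa$, and cannot return to $0$ afterwards. This proves S3 at $x'$. The rest of S1 is clear.

(c) *The case $u>1-\kappa$.* By (a), $\xi'=w'+\chi+o(1)$. Under the second alternative of (3.13), this is negative. Under the first, $|\omega|=O(1/\delta)$, so $\xi'\le\xi+\zeta\le\kappa^2$. In both cases $w'\le-\chi+o(1)<0$.

By Lemma 3.6(i), $u'\le1+C_1\delta$, since otherwise $w$ would have risen by more than $M$. So S1 and S3 hold at $x'$ if $\xi'<0$.

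If $\xi'\ge0$, the cycle ends with $w'=-\chi+o(1)$. Then $u'\ge1+\delta/10$, because otherwise Lemma 3.6(ii) with $c=\frac1{10}$ would give $w'\le-\frac12$. This proves R1. Condition R2 follows from S1 and S3. For R3, let $*$ be the first iterate with $u_*\ge1+c_1\delta$. Then apply Lemma 3.6(ii) with $c=c_1$, and recall that $w\ge w^\flat-O(\delta)$ throughout the cycle.

(d) *Condition S4.* Suppose the cycle continues. If $\xi'\ge0$, the new cut has weight $0$. If $u'\ge\frac12$, then S2 and (3.6) show that the mark has $\alpha<0$, so its weight is $(u')^\gamma+\zeta$.

In the remaining case, let $i\in\mathcal N$ be active. Then $g_i^Td=v+\beta_i\ge v+\alpha_i$. By (3.14) and (3.16), its new linearization error satisfies

$$\alpha_i'\le f_0(x')-f_0(x)-v\le P(x')-P(x)-v\le C\kappa U .$$

So S4 holds at $x'$.

(e) *The descent test.* By (1.4), $|v|\ge\|d\|^2/t\gtrsim h^2$. If $|\omega|=O(1/\delta)$, then (3.14)–(3.16) give

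$$(f_0(x')-f_0(x)-v)^+\lesssim U\ll|v|.$$

Otherwise the second alternative of (3.13) holds. Then $f_0=P$ at $x$ and at $x'$, and $\nabla P(x)^Td\le v$. For small $\kappa$ and $\rho_0$ we have $\|\nabla^2P\|\le(1-m_1)/t$ along the step. Hence

$$f_0(x')-f_0(x)-v\le\tfrac12(1-m_1)|v|.$$

In both cases $f_0(x')-f_0(x)<m_1v$. □

### 3.5. The overall run.

**THEOREM 3.9.** *Let $\gamma>2$, $c_0>0$, $t\in(0,T]$, and $m_1\in(0,1)$. There are semialgebraic $C^2$ functions $f_1,f_2$ on $\mathbb R^3$ and a starting point with the following properties. The function $f:=\max\{f_1,f_2\}$ is nonnegative and coercive. Let BT run on $f$ with the weights (1.2), with $t_0=t$, and without resets. Let the subroutine return the gradient of the larger piece, and that of $f_2$ in case of a tie. Then:*

(i) *The run is infinite and bounded, and every step is a Serious Step with $t_k=t$.*

(ii) *The cluster points of $\{x_k\}$ form a simple closed curve of global minimizers.*

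(iii) *$f(x_k)$ lies between two positive multiples of $1/k$.*

*If $\gamma<2+\sqrt2$ and $\theta\in(2/\gamma,1)$, then $f$ can be chosen to satisfy (1.6) with this $\theta$.*

*Proof.* Consider the run defined in §3.3. By Proposition 3.8 and induction, all its steps are Serious Steps. Each step increases $u$ by $(1+\zeta)\varepsilon$, and $u$ is bounded in a cycle. So every cycle ends after $\asymp1/\varepsilon$ steps and is regular.

Since $A\asymp\rho^q$, Lemma 3.3(i) shows that $\rho\to0$ along the marks. By the same lemma, this forces the sum of the lengths $A$ to diverge. Hence the nearest point on $\Gamma$ goes around $\Gamma$ infinitely often, with increments tending to zero. The distance of the iterates from $\Gamma$ also tends to zero. So the set of cluster points is $\Gamma$.

In one cycle $\rho^{-p}$ grows by $\asymp\rho^{-p}A\asymp1/\varepsilon$. Hence $\rho^{-p}\asymp k$ for large $k$. Also $f_0(x_k)=(1/p+\zeta)\rho^p$, since $W\eta A^2\ll\rho^p$. This gives the rate in (iii).

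It remains to make the prescribed answers true. Let $\psi$ be a semialgebraic $C^2$ cutoff function, supported in the tube and equal to $1$ on a smaller tube containing the run. Replace each piece $F\in\{P,Q\}$ by $\psi F+(1-\psi)(1+\|x\|^2)$.

The points $x_1,\dots,x_{K-1}$ are distinct and do not lie on $\Gamma$. They also differ from all later iterates: they lie behind them while their cuts are recent, and at distance $\gtrsim R$ afterwards. So they have disjoint closed neighbourhoods that meet neither $\Gamma$ nor the later iterates. On each, blend both pieces in the same way with the affine function given by the prescribed value and gradient. If the neighbourhoods are small, these affine functions are positive there.

The resulting pieces $f_1,f_2$ reproduce the run, and $f$ is nonnegative, coercive, and equal to $f_0$ near $\Gamma$. Choice (B) is available for every $\gamma>2$. The last assertion follows from choice (A) and (3.3), since (1.6) persists when $\theta$ is increased. □

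Theorems 2.1 and 3.9, together with [3], give the following.

**COROLLARY 3.10.** *The iterates of all bounded runs of BT without resets converge, for all semialgebraic lower-$C^2$ functions in all dimensions, if and only if $\gamma\le2$.*

## 4. Remarks.

The exponent chosen in [11] is thus the largest one for which the convergence statement of the convex case extends to this class. For $2<\gamma<2+\sqrt2$ the critical Łojasiewicz exponent is exactly $2/\gamma$. In that range the example is, near $\Gamma$, a convex function of the two analytic coordinates $\rho$ and $H$.

The borderline $\gamma\theta=2$ remains open, as does the critical $\theta$ for $\gamma\ge2+\sqrt2$. The bound $2+\sqrt2$ comes from the last condition in (3.1), which keeps cuts from earlier turns around $\Gamma$ inactive.

The example does not depend on the rules for Null Steps or linesearches, since neither occurs. It does use the form of (1.2), in which a negative linearization error costs nothing. We make no claim for weights built from $|\alpha_{k,i}|$ or for runs with resets.
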